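# On the Dependence of the Metric Qualification Condition on Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** The metric qualification condition for a sum of lower semicontinuous functions on $\mathbb R^n$ is strictly weaker than the calmness qualification condition. We show that, unlike the latter, it may be lost when the summands are multiplied by positive weights, and we determine which sets of weights it can select. These are exactly the $F_\sigma$ cones in the open orthant. For functions definable in an o-minimal structure on the real field (with $n$ allowed to vary) they are exactly the open definable cones. For convex functions the set is empty or the whole orthant. If the condition holds for one weight, it holds in Hölder form for all positive weights, and the calmness estimate holds with $o(1/\log(1/\sigma))$ in place of the residual $\sigma$, or with $o(\sqrt\sigma)$ in the convex case. Neither of these two rates can be improved. Finally, if the unweighted sum satisfies the condition with modulus $\kappa$, the subdifferential sum rule is valid for all weights with $\min\lambda_i/\max\lambda_i>1-1/\kappa$. This bound is exact.

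**Keywords** Subdifferential calculus · Metric qualification condition · Calmness · Error bounds · O-minimal structures

**Mathematics Subject Classifications (2020)** 49J52 · 49J53 · 90C31 · 03C64

## 1 Introduction

Let $f_1,\dots,f_k$, $k\ge2$, be lower semicontinuous functions from $\mathbb R^n$ into $\mathbb R\cup\{+\infty\}$, finite at $\bar x$, and let $f$ be their sum. The inclusions
$$\partial f(\bar x)\subset\sum_i\partial f_i(\bar x),\qquad \partial^\infty f(\bar x)\subset\sum_i\partial^\infty f_i(\bar x)\tag{1.1}$$
for limiting and singular subdifferentials need a qualification condition. The standard one forbids nontrivial vanishing sums of singular subgradients. Weaker conditions, in the form of distance estimates, were developed by Ioffe, Jourani, Penot, Thibault and others [7, 9, 10, 15].

Ioffe and Outrata [8] compared two of them. Put
$$\sigma=\sum_i d\big((x,\alpha_i),\operatorname{epi}f_i\big),\qquad C=\{(x,\alpha_1,\dots,\alpha_k): f_i(x)\le\alpha_i\text{ for all }i\}.$$
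The *metric qualification condition* asks for a $\gamma>0$ such that
$$d\big((x,\alpha_1+\dots+\alpha_k),\operatorname{epi}f\big)\le\gamma\sigma\tag{1.2}$$
when $x$ is near $\bar x$ and each $\alpha_i$ is near $f_i(\bar x)$. The *calmness qualification condition* asks in the same way for
$$d\big((x,\alpha_1,\dots,\alpha_k),C\big)\le\gamma\sigma.\tag{1.3}$$
It is shown in [8] that the standard condition implies (1.3) and that (1.3) ⇒ (1.2) ⇒ (1.1). An example with two nonconvex functions shows there that (1.2) is strictly weaker than (1.3).

Sums in optimization usually carry coefficients that are not known in advance, such as multipliers or penalty parameters. Replacing $f_i$ by $\lambda_if_i$ with $\lambda_i>0$ affects neither the standard condition nor (1.3). For (1.2) this is not clear, since it permits a loss in one summand to be paid for by a gain in another. We therefore ask what can be said about the set of *qualified weights*
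$$W=\{\lambda\in\mathbb R^k_{++}:\ \lambda_1f_1,\dots,\lambda_kf_k\text{ satisfy the metric qualification condition at }\bar x\},$$
and what survives of the condition, and of the calculus, outside $W$.

Section 2 deals with the second question. We show that a single qualified weight forces a Hölder version of (1.2) for every positive weight, and a logarithmic version of (1.3). No tameness or convexity is assumed. We also show that it gives the sum rule, and a nonlinear chain rule, on an explicit neighborhood of that weight. The bound defining this neighborhood is exact.

Section 3 answers the first question. The possible sets $W$ are exactly the $F_\sigma$ cones in the open orthant $\mathbb R^k_{++}$, and each of them comes from continuous functions of one variable. Thus $f_1+tf_2$ may be qualified precisely for the rational $t>0$. For definable functions $W$ is open, and every open definable cone occurs on $\mathbb R^{2k+1}$. For convex functions $W$ is empty or equal to $\mathbb R^k_{++}$, and in the second case (1.3) holds with exponent $1/2$. Examples show that the logarithm and the square root are optimal. In particular, (1.2) and (1.3) differ already for convex functions on the plane. A closing remark settles the comparison of the two conditions for compositions, which was left open in [8].

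Later work has extended the calculus under calmness, subregularity and transversality assumptions [1, 2, 14], and fuzzy calculus under decoupling conditions [3, 6]. To our knowledge, neither the dependence on weights nor a quantitative implication from (1.2) to (1.3) has been studied. Hölder and logarithmic error bounds are known for particular cones [13, 18], where they come from facial structure. The closest analog of our perturbation result is the Kato–Rellich theorem [11] and its version for maximal monotone operators by Crandall and Pazy [4]. Those results use linearity or monotonicity, which are absent here. Three devices in the proofs are borrowed: decoupling by a penalty [3], the study of a definable function along a curve of minimizers, as in [12], and the displacement towards an interior point, as in [16].

Our terminology follows [8, 17]; $\partial_F$ is the Fréchet subdifferential and $N(S,x)$ the limiting normal cone. The norm of $\mathbb R^n$ is Euclidean, and distances in (1.2), (1.3) are taken in the norm $\max\{\|x\|,|\alpha_1|,\dots\}$. We write $\mathbf 1=(1,\dots,1)$, $e_i$ for the unit vectors, and $\Sigma=\{\lambda\in\mathbb R^k_{++}:\sum\lambda_i=1\}$. A *gauge* is a nondecreasing function $\omega$ defined for small $t\ge0$, with $\omega(0)=0$ and $\omega(t)\ge t$. Throughout we normalize $\bar x=0$ and $f_i(0)=0$.

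## 2 Consequences of the Metric Qualification Condition

For a tuple $\mathbf x=(x_1,\dots,x_k)$ with $x_i\in\operatorname{dom}f_i$ and a point $u\in\mathbb R^n$, put
$$\rho(\mathbf x)=\max_{i,j}\|x_i-x_j\|,\qquad |u-\mathbf x|=\max_i\|u-x_i\|,\qquad \Delta_i(u)=f_i(u)-f_i(x_i).$$
The cost of merging the tuple into one point is measured by
$$E_\lambda(\mathbf x)=\min_u\max\Big\{|u-\mathbf x|,\ \sum_i\lambda_i\Delta_i(u)\Big\},\qquad E_*(\mathbf x)=\min_u\max\Big\{|u-\mathbf x|,\ \max_i\Delta_i(u)\Big\}.$$
Both minima are attained. We call $\mathbf x$ *$\delta$-admissible* if $\|x_i\|<\delta$ and $f_i(x_i)<\delta$ for all $i$. One consequence of lower semicontinuity will be used repeatedly: if $u$ is close to $0$ and $f(u)$ is bounded above by a small number, then every $f_i(u)$ is close to $0$.

**Proposition 2.1** *We have $\lambda\in W$ if and only if $E_\lambda\le K\rho$ on $\delta$-admissible tuples for some $K,\delta>0$. The calmness qualification condition is equivalent to the same property of $E_*$.*

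*More generally, let $\omega$ be a gauge. A local estimate $E_\lambda\le\omega(\rho)$ implies (1.2) for the functions $\lambda_if_i$, with right-hand side $2\omega(\sigma)$. Conversely, that inequality with right-hand side $\gamma\omega(\sigma)$ implies $E_\lambda\le(\gamma+1)\omega((k-1)\rho)$ locally. The same relations hold between $E_*$ and (1.3).*

*Proof* We may take $\lambda=\mathbf 1$. Given $(x,\alpha_1,\dots,\alpha_k)$ near zero, let $(x_i,\beta_i)$ be a point of $\operatorname{epi}f_i$ nearest to $(x,\alpha_i)$. The tuple $\mathbf x$ is admissible and $\rho(\mathbf x)\le\sigma$. Using the minimizers in the definitions, we see that the left-hand sides of (1.2) and (1.3) are at most $\sigma+E_{\mathbf 1}(\mathbf x)$ and $\sigma+E_*(\mathbf x)$.

Conversely, given an admissible $\mathbf x$, take $x=x_1$ and $\alpha_i=f_i(x_i)$. These are near zero, and $\sigma\le(k-1)\rho(\mathbf x)$. The left-hand sides are now at least $E_{\mathbf 1}(\mathbf x)-\rho(\mathbf x)$ and $E_*(\mathbf x)-\rho(\mathbf x)$. □

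In particular $W$ is a cone. Rescaling the functions moves any given qualified weight to $\mathbf 1$. The relation $\mathbf 1\in W$ means that, for some $K\ge1$ and $\delta_0>0$, every $\delta_0$-admissible $\mathbf x$ has a point $u$ with
$$|u-\mathbf x|\le K\rho(\mathbf x),\qquad f(u)\le\sum_if_i(x_i)+K\rho(\mathbf x).\tag{2.1}$$
The infimum $\kappa\ge1$ of such $K$ will be called the *modulus*.

Both theorems of this section rest on one operation. Given $\mathbf x$ and $u$ as in (2.1), define the *improved tuple* $\mathbf x'$ by $x_i'=u$ if $f_i(u)<f_i(x_i)$, and $x_i'=x_i$ otherwise. With $s=\sum_i(f_i(x_i)-f_i(x_i'))\ge0$ we have
$$\rho(\mathbf x')\le K\rho(\mathbf x),\qquad f_i(x_i')\le f_i(u),\qquad \sum_i\big(f_i(u)-f_i(x_i')\big)\le s+K\rho(\mathbf x).\tag{2.2}$$

**Theorem 2.2** *Assume that (2.1) holds with some $K\ge2$.*

(a) *Let $0<q<1$ and $\theta=\log(1/q)/\log(K/q)$. There is a $\delta>0$ such that $E_\lambda\le(2K+1)\rho^\theta$ on $\delta$-admissible tuples for all $\lambda\in[1-q,1]^k$.*

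(b) *For every $\varepsilon>0$ there is a $\delta>0$ such that $E_*\le\varepsilon/\log(1/\rho)$ on $\delta$-admissible tuples with $\rho>0$.*

*Proof* Let $\mathbf x$ be $\delta$-admissible with $r=\rho(\mathbf x)\in(0,1)$. Let $J\ge1$ satisfy $K^Jr\le\tau$, where $\delta+2\tau<\delta_0$. Put $\mathbf x^0=\mathbf x$. For $j<J$, let $u^j$ be given by (2.1) for $\mathbf x^j$, and let $\mathbf x^{j+1}$ be the improved tuple. By induction,
$$\rho(\mathbf x^j)\le K^jr,\qquad |u^j-\mathbf x|\le(K+\dots+K^{j+1})r\le2K^{j+1}r,$$
so all these tuples are $\delta_0$-admissible. The numbers $s_j=\sum_i(f_i(x_i)-f_i(x_i^j))$ satisfy
$$0=s_0\le\dots\le s_J\le\eta:=k\delta-\sum_i\min_{\|x\|\le\delta+2\tau}f_i(x),$$
and $\eta\to0$ as $\delta,\tau\to0$.

Write $\Delta_i(u^j)=a_i-b_i$, where $a_i=f_i(u^j)-f_i(x_i^{j+1})\ge0$ and $b_i=f_i(x_i)-f_i(x_i^{j+1})\ge0$. Then $\sum b_i=s_{j+1}$, and $\sum a_i\le s_{j+1}-s_j+K^{j+1}r$ by (2.2). For $\lambda\in[1-q,1]^k$ this gives
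$$\sum_i\lambda_i\Delta_i(u^j)\le qs_{j+1}-s_j+K^{j+1}r.$$
The same expression with $q=1$ bounds $\max_i\Delta_i(u^j)$. Since
$$\sum_{j=0}^{J-1}q^j(qs_{j+1}-s_j)=q^Js_J,\tag{2.3}$$
some $j<J$ has $qs_{j+1}-s_j\le\eta q^J/(1+q+\dots+q^{J-1})$. Hence
$$E_\lambda(\mathbf x)\le2K^Jr+\eta q^J,\qquad E_*(\mathbf x)\le2K^Jr+\eta/J.$$

For (a), take the least $J$ with $q^J\le r^\theta$. Then $K^Jr\le Kr^\theta$. For (b), take the least $J$ with $K^J\ge r^{-1/2}$. Then $K^Jr\le K\sqrt r$ and $1/J\le2\log K/\log(1/r)$. In both cases $\tau$, and with it $\eta$, can be taken to tend to zero with $\delta$. □

We shall see in Example 3.3 that the exponent in (a) cannot in general be raised to $1$, however close $\lambda$ is to $\mathbf 1$. The calculus rule nevertheless persists.

**Theorem 2.3** *Let $\mathbf 1\in W$ with modulus $\kappa$, and let $1-1/\kappa<\mu\le1$. Suppose that $g:\mathbb R^k\to\mathbb R$ satisfies*
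$$\mu t\le g(\alpha+te_i)-g(\alpha)\le t\qquad\text{for all }\alpha\in\mathbb R^k,\ t\ge0,\ i=1,\dots,k.$$
*Put $\phi=g(f_1,\dots,f_k)$ on $\operatorname{dom}f$ and $\phi=+\infty$ elsewhere. Then*
$$\partial\phi(0)\subset\bigcup_{\lambda\in\partial g(0)}\ \sum_i\lambda_i\partial f_i(0),\qquad \partial^\infty\phi(0)\subset\sum_i\partial^\infty f_i(0).$$
*In particular, (1.1) holds for $\lambda_1f_1,\dots,\lambda_kf_k$ whenever $\min\lambda_i/\max\lambda_i>1-1/\kappa$.*

*Proof* Put $q=1-\mu$, and choose $K>\kappa$ and $p>1$ with $qK^p<1$. Let $G(\mathbf x)=g(f_1(x_1),\dots,f_k(x_k))$, with value $+\infty$ if some $f_i(x_i)$ is infinite. Since $g$ increases in each variable at rate at least $\mu>0$, the function $G$ is lower semicontinuous. For the same reason, if $x_i\to z$ for all $i$ and $\limsup G(\mathbf x)\le\phi(z)<\infty$, then $f_i(x_i)\to f_i(z)$.

Let $\mathbf z=(z,\dots,z)$ be $\delta_0$-admissible and $v\in\partial_F\phi(z)$. By [17, Proposition 8.5] there are a closed ball $B$ around $z$ and a $C^1$ function $\psi$ with $\nabla\psi(z)=v$ such that $z$ is the only minimizer of $\phi-\psi$ on $B$. We may assume that $\psi$ is Lipschitz on $B$ with constant $M=\|v\|+1$. Put
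$$S=\frac{K(M+2)}{1-qK^p},\qquad \pi(t)=St+Tt^p,$$
and let $\mathbf x$ minimize $G(\mathbf x)-\psi(x_1)+\pi(\rho(\mathbf x))$ on $B^k$. As $T\to\infty$, the minimizers tend to $\mathbf z$ and $f_i(x_i)\to f_i(z)$. Fix $T$ so large that $\mathbf x$ is $\delta_0$-admissible and the point $u$ of (2.1) lies in $B$.

Let $r=\rho(\mathbf x)$, and let $\mathbf x'$, $s$ be as in (2.2). Then
$$G(\mathbf x')\le G(\mathbf x)-\mu s,\qquad G(u,\dots,u)\le G(\mathbf x')+s+Kr\le G(\mathbf x)+qs+Kr.$$
Compare the minimizer with $\mathbf x'$ and with $(u,\dots,u)$. As $\pi(Kr)\le K^p\pi(r)$, we obtain
$$\mu s\le MKr+(K^p-1)\pi(r),\qquad \pi(r)\le qs+(M+1)Kr.$$
Eliminating $s$ gives $(1-qK^p)\pi(r)\le(M+1)Kr$. By the choice of $S$ this forces $r=0$, and therefore $\mathbf x=\mathbf z$.

Since $g$ is increasing, the points $(z,f_i(z))$ locally minimize the locally Lipschitz function $g(\alpha)-\psi(x_1)+\pi(\rho(\mathbf x))$ on the product of the epigraphs. The function $\pi\circ\rho$ is convex, and its subgradients $(w_1,\dots,w_k)$ at $\mathbf z$ satisfy $\sum w_i=0$ and $\|w_i\|\le S$. The Lipschitz sum rule now yields $\lambda\in\partial g(f_1(z),\dots,f_k(z))\subset[\mu,1]^k$ and vectors $v_i$ with
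$$(v_i,-\lambda_i)\in N\big(\operatorname{epi}f_i,(z,f_i(z))\big),\qquad \sum_iv_i=v,\qquad \|v_i\|\le L(1+\|v\|),$$
where $L$ does not depend on $z$ or $v$.

Apply this to $v^m\in\partial_F\phi(z^m)$, where $z^m\to0$ and $\phi(z^m)\to\phi(0)$, so that $f_i(z^m)\to0$. If $v^m\to v$, a convergent subsequence of the decompositions gives the first inclusion. If $t_mv^m\to v$ with $t_m\downarrow0$, the bounded sequences $t_m(v_i^m,-\lambda_i^m)$ have horizontal cluster points. This gives the second inclusion (see [17, Theorem 8.9]). □

**Example 2.4** The bound $1-1/\kappa$ is exact for every $\kappa>1$. Let $0<\mu<1$, $\chi(x)=x\log(1/|x|)$, $\chi(0)=0$, and take $f_1=\chi$, $f_2=-\mu\chi$ on $\mathbb R$. Both $\partial f_i(0)$ are empty, while $\mu f_1+f_2=0$. So the sum rule fails for the weight $(\mu,1)$.

Fix $K>1/(1-\mu)$, and let $x_1,x_2$ be small. If $x_2\le x_1$, then $u=x_2$ satisfies (2.1). If $x_2=x_1+r$ with $r>0$, take $u=x_2-Kr$. The mean values of $\chi'$ over $[u,x_1]$ and over $[x_1,x_2]$ both equal $-\log\max\{|x_1|,r\}+O(1)$. Since $(1-\mu)(K-1)>\mu$, near zero we have
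$$(1-\mu)(\chi(x_1)-\chi(u))\ge\mu(\chi(x_2)-\chi(x_1)),$$
that is, $f(u)\le f_1(x_1)+f_2(x_2)$. Thus $\kappa\le1/(1-\mu)$, and Theorem 2.3 excludes strict inequality.

## 3 The Set of Qualified Weights

We treat in turn general, definable and convex functions. In each case we first describe $W$ and then give the constructions showing that the results are sharp.

### 3.1 Lower Semicontinuous Functions

**Theorem 3.1** *The set $W$ is a cone of type $F_\sigma$. Conversely, every $F_\sigma$ cone in $\mathbb R^k_{++}$ is the set of qualified weights of $k$ continuous functions on $\mathbb R$.*

The functions will be assembled from *blocks*. A block consists of a step $r>0$ and vectors $p^0,\dots,p^N\in[-1,1]^k$, where $N\ge1$ and $p^N=-\mathbf 1$. Let $\underline p^j$ be the coordinatewise minimum of $p^0,\dots,p^j$. The block has *delay at most $T$* for $\lambda$ if for every $j$ there is an $l\le\min\{j+T,N\}$ with $\langle\lambda,p^l\rangle\le\langle\lambda,\underline p^j\rangle$. The delay is always at most $N$.

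Suppose that blocks numbered $\nu=1,2,\dots$ are given. For block $\nu$ write $h=4^{-\nu}$, and assume that $2^{N+1}r\le h$. Its *nodes* are $t_j=h+2^jr$, $0\le j\le N$, and its intervals are $I_j=[t_j-r/4,\,t_j+r/4]\subset(h,2h)$. Set
$$f_i(x)=h\,(p_i^j-2)\Big(1-\frac{4|x-t_j|}r\Big)\qquad\text{for }x\in I_j,$$
and $f_i=0$ outside the intervals of all blocks. These functions are continuous and nonpositive.

**Lemma 3.2** (a) *If all blocks have delay at most $T$ for $\lambda$, then $E_\lambda\le(2^{T+2}+1)\rho$.*

(b) *If $x_i=t_{j_i}$ are nodes of one block and all $j_i<N$, then*
$$E_\lambda(\mathbf x)\ge\min\Big\{2^{N-2}r,\ h\min_{l<N}\sum_i\lambda_i(p_i^l-p_i^{j_i})\Big\}.$$
*The same bound, with $\max_i$ in place of the weighted sum, holds for $E_*$.*

*Proof* (a) Call $x_i$ active if it lies in one of the intervals. If $x_i$ is inactive, then $\Delta_i(u)\le0$ for every $u$. We find a suitable $u$ with $\sum\lambda_i\Delta_i(u)\le0$.

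If no point is active, take $u=x_1$. If all active points lie in one interval, take the one nearest to its center.

Suppose that the active points lie in one block and meet several intervals, the last being $I_j$. Then $\rho\ge2^{j-2}r$ and $f_i(x_i)\ge h(\underline p_i^j-2)$ for all $i$. Take $u=t_l$, with $l$ from the definition of delay. It is within $2^{j+T}r\le2^{T+2}\rho$ of an active point.

Finally, suppose that several blocks are met, and consider the one with the least $\nu$. Then $\rho\ge h/2$ and $f_i(x_i)\ge-3h=f_i(t_N)$. The node $u=t_N$ is within $h\le2\rho$ of an active point.

(b) A point $u$ with $|u-\mathbf x|<2^{N-2}r$ lies neither in $I_N$ nor in an earlier block. If $u\in I_l$, then $f_i(u)\ge h(p_i^l-2)$ for all $i$. If $u$ is in no interval of the block, then $f_i(u)\ge-3h/4$, so the same inequalities hold with $l=0$. □

*Proof of Theorem 3.1* The set $W$ is the union over $m\in\mathbb N$ of the sets of $\lambda$ such that $E_\lambda\le m\rho$ on $(1/m)$-admissible tuples. Each of them is closed in $\mathbb R^k_{++}$. Indeed, for a fixed tuple and convergent weights, any cluster point of the corresponding points $u$ serves the limit weight, by lower semicontinuity.

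Now let $V\subset\mathbb R^k_{++}$ be an $F_\sigma$ cone. Write $V\cap\Sigma$ as the union of compact sets $F_1\subset F_2\subset\cdots$. Given $m$ and $a\in\Sigma\setminus F_m$, compactness provides a $\tau\in(0,\min a_i)$ with $\min_i(\lambda_i-a_i)\le-2\tau$ on $F_m$. Put $b^i=e_i-(a_i-\tau)\mathbf 1$, so that $\langle\lambda,b^i\rangle=\lambda_i-a_i+\tau$ on $\Sigma$. Then $\min_i\langle\lambda,b^i\rangle\le-\tau$ on $F_m$, whereas all $\langle\lambda,b^i\rangle$ are positive on a neighborhood $U$ of $a$ in $\Sigma$. For each $m$, select countably many such $U$ covering the nonempty set $\Sigma\setminus F_m$.

With each selected $(m,a,\tau)$ associate a block with $N=km$. It consists of $m$ rounds
$$\tau^{m-s}b^1,\ \dots,\ \tau^{m-s}b^k\qquad(s=1,\dots,m),$$
followed by $-\mathbf 1$. Number all these blocks in one sequence, and give each the step $r=2^{-N-1}hc$, where $c=\tau^{m-1}\min_i(a_i-\tau)$.

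Let $\lambda\in F_m$. If $p^j$ belongs to round $s<m$, then $\langle\lambda,\underline p^j\rangle\ge-\tau^{m-s}$, and the next round contains a vector $p^l$ with $\langle\lambda,p^l\rangle\le-\tau^{m-s}$. After round $m$ comes $-\mathbf 1$. So the delay is at most $2k$. A weight in $F_{m_0}$ therefore has delay at most $\max\{2k,km_0\}$ in all blocks, and it belongs to $W$ by Lemma 3.2(a).

Let $\lambda\in\Sigma\setminus V$. For every $m$, take a block of that order whose set $U$ contains $\lambda$. Let $x_i$ be the node of a first-round vector $\tau^{m-1}b^{i'}$ with $i'\ne i$. The $i$th coordinate of this vector is at most $-c$, and $\langle\lambda,p^l\rangle>0$ for all $l<N$. Also $0<\rho(\mathbf x)\le2^{k-1}r$. Lemma 3.2(b) gives
$$E_\lambda(\mathbf x)\ge2^{N-2}r\ge2^{km-k-1}\rho(\mathbf x).$$
These tuples lie in distinct blocks and hence tend to zero. Thus $\lambda\notin W$. □

Taking for $V$ the ray through $\mathbf 1$, we see that Theorem 2.3 can apply to weights which satisfy neither (1.2) nor (1.3). The same construction tests Theorem 2.2.

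**Example 3.3** Let $k=2$, $0<q\le1$ and $J\ge1$. Put $\varepsilon=q^J/(1+q+\dots+q^{J-1})$, $s_0=0$ and $qs_{j+1}=s_j+\varepsilon$. The $s_j$ increase, and $s_J=1$ by (2.3). Form the block with $N=J+2$, $r=2^{-N-1}h\varepsilon$ and
$$p^0=(1,0),\qquad p^1=(0,1),\qquad p^{j+1}=(-s_j,\ s_j-s_{j-1})\quad(1\le j\le J).$$
Here $\underline p^{j+1}=(-s_j,0)$ and $\langle\mathbf 1,p^{j+2}\rangle\le-s_j$ for $0\le j\le J$, so the delay for $\mathbf 1$ is at most $1$. Any sequence of such blocks thus yields continuous functions satisfying (2.1) with $K=9$. Consider the tuples $\mathbf x=(t_1,t_0)$, for which $\rho=r$.

First let $q<1$, $\lambda=(1-q,1)$, and $J=\nu^2$ in block $\nu$. Then $\langle\lambda,p^{j+1}\rangle=\varepsilon$ for $1\le j\le J$, so $E_\lambda(\mathbf x)\ge h\varepsilon/8$ for large $\nu$. Since $\log(h\varepsilon)\sim J\log q$ and $\log r\sim J\log(q/2)$, no estimate $E_\lambda=O(\rho^\theta)$ holds with $\theta>\log(1/q)/\log(2/q)$. The exponent in Theorem 2.2(a) is therefore right up to the constant under the logarithm.

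Now let $q=1$. Then $\varepsilon=1/J$ and
$$E_*(\mathbf x)\ge\frac h{8J}\ge\frac h{8\log_2(1/r)}.$$
Given any gauge with $\omega(t)\log(1/t)\to0$, choose $J$ in block $\nu$ so large that the right-hand side exceeds $\nu\,\omega(r)$. Then (1.3) fails even with $\omega(\sigma)$ in place of $\sigma$. So Theorem 2.2(b) is optimal.

### 3.2 Definable Functions

In this subsection "definable" refers to a fixed o-minimal structure on the real field, for instance that of semialgebraic sets. We use definable choice and $C^2$ cell decomposition; see [5].

**Theorem 3.4** *If $f_1,\dots,f_k$ are definable, then $W$ is an open definable cone. Conversely, every open definable cone in $\mathbb R^k_{++}$ is the set of qualified weights of $k$ continuous definable functions on $\mathbb R^{2k+1}$.*

*Proof* Proposition 2.1 describes $W$ by a first-order formula, so $W$ is definable. To prove openness it suffices to show that (2.1) implies $[1-q,1]^k\subset W$ for some $q>0$.

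Let $m(x,t)$ be the minimum of $f$ on the closed ball with center $x$ and radius $t$. Where it is finite, let $u(x,t)$ be a definable choice of a minimizer. By cell decomposition there is an $N$ with the following property. For every $x$, after at most $N$ values of $t$ are removed, $u(x,\cdot)$ and all $f_i(u(x,\cdot))$ are $C^2$ on each remaining interval, and each coordinate of $u(x,\cdot)$ is convex or concave there.

Let $\mathbf x$ be $\delta$-admissible with $r=\rho(\mathbf x)>0$. Write $m(t)=m(x_1,t)$, $u(t)=u(x_1,t)$ and $Q=2K+1$. By (2.1),
$$m(t)\le\sum_if_i(x_i)+Kr\qquad\text{for }t\ge Kr.\tag{3.1}$$
The intervals $(R/2,2QR)$ with $R=2K(4Q)^jr$, $j=0,\dots,N$, are disjoint. Fix an $R$ whose interval contains no removed value. On it each coordinate of $u$ is convex or concave, with oscillation at most $4QR$. Hence
$$\|u'(t)\|\le A:=8Q\sqrt n\qquad\text{on }[R,QR].$$
If $\delta$ is small, then by (3.1) all tuples used below are $\delta_0$-admissible.

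Let $t\in(R,QR)$ and let $h$ be small, of either sign. Apply (2.1) to the tuple with $u(t+h)$ in place $i$ and $u(t)$ in all other places. This gives
$$m(t+KA|h|)\le m(t)+f_i(u(t+h))-f_i(u(t))+KA|h|.$$
Consequently $|(f_i\circ u)'|\le KA(1-m')$. Put $\Gamma=\sum_jf_j(x_j)-m(QR)$, so that $\Gamma\ge-Kr$. Integrating and using (3.1), we get
$$|f_i(u(QR))-f_i(u(R))|\le KA(QR+\Gamma+Kr).$$

Next apply (2.1) to the tuple obtained from $\mathbf x$ by replacing $x_i$ with $u(R)$. Its diameter is at most $2R$, and the resulting point is within $QR$ of $x_1$. Therefore $\Delta_i(u(R))\ge-\Gamma-2KR$.

The last two estimates show that $w=u(QR)$ satisfies
$$\Delta_i(w)\ge-B(\Gamma^++R),\qquad B=2K+KA(Q+1).$$
If $q=1/(kB)$ and $\lambda\in[1-q,1]^k$, then
$$\sum_i\lambda_i\Delta_i(w)=-\Gamma-\sum_i(1-\lambda_i)\Delta_i(w)\le-\Gamma+\Gamma^++R\le Kr+R.$$
Also $|w-\mathbf x|\le QR+r$ and $R\le2K(4Q)^Nr$. Thus $\lambda\in W$.

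For the converse, let $V\subset\mathbb R^k_{++}$ be an open definable cone and $Z=\mathbb R^k\setminus V$. The map $\Psi(y)=\|y\|y$ is a homeomorphism of $\mathbb R^{k+1}$. The identity
$$2(\Psi(y)-\Psi(y'))=(\|y\|+\|y'\|)(y-y')+(\|y\|-\|y'\|)(y+y')$$
shows that
$$\tfrac12(\|y\|+\|y'\|)\|y-y'\|\le\|\Psi(y)-\Psi(y')\|\le(\|y\|+\|y'\|)\|y-y'\|.\tag{3.2}$$
For $x\in\mathbb R^{k+1}$ and $w\in\mathbb R^k$ define
$$v_i(w)=\big(\|w\|_1e_i-w,\ d(w,Z)\big),\qquad f_i(x,w)=\langle v_i(w),\Psi^{-1}(x)\rangle.$$
The $v_i$ are positively homogeneous and Lipschitz, say with constant $L$. For $\lambda\in\Sigma$, the vector $v_\lambda(w)=\sum\lambda_iv_i(w)$ vanishes exactly when $w=\|w\|_1\lambda\in Z$.

Let $\lambda\in V\cap\Sigma$. Then $\|v_\lambda(w)\|\ge c\|w\|$ for some $c>0$. Take a tuple of points $(x_i,w_i)$ with $\|x_i\|\le1$ and diameter $r$. Put $w=w_1$, $y=\Psi^{-1}(x_1)$ and $\eta=\max_i\|\Psi^{-1}(x_i)-y\|$. Then
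$$\sum_i\lambda_if_i(x_i,w_i)\ge\langle v_\lambda(w),y\rangle-L\|w\|\eta-Lr.$$
Move $y$ by $L\eta/c$ in the direction $-v_\lambda(w)$ to a point $y'$; if $w=0$, take $y'=y$. At $(\Psi(y'),w)$ the weighted sum exceeds the left-hand side by at most $Lr$. By (3.2), $r\ge\eta(\|y\|+\eta)/4$ and $\|\Psi(y')-x_1\|=O(\eta(\|y\|+\eta))$. Hence $\lambda\in W$.

Let $\lambda\in\Sigma\setminus V$ and $w=t\lambda$ with $t>0$ small. Then $v_\lambda(w)=0$ and $v_1(w)\neq0$. Take the tuple whose first point is $(-rv_1(w)/\|v_1(w)\|,\,w)$ and whose other points are $(0,w)$. Its weighted value is $-\lambda_1\|v_1(w)\|\sqrt r$. At distance $O(r)$ from it, the function $\sum\lambda_if_i$ is $O(r)$. So $E_\lambda/\rho\to\infty$ as $r\to0$ for each such $t$, and $\lambda\notin W$. □

### 3.3 Convex Functions

**Theorem 3.5** *Let $f_1,\dots,f_k$ be convex and $W\ne\emptyset$. Then $W=\mathbb R^k_{++}$. More precisely, there is a constant $L$ such that:*

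(a) *for each $\mu\in(0,1]$ there is a $\delta>0$ such that $E_\lambda\le(L/\mu)\rho$ on $\delta$-admissible tuples for all $\lambda\in[\mu,1]^k$;*

(b) *for each $\varepsilon>0$ there is a $\delta>0$ such that $E_*\le\varepsilon\sqrt\rho$ on $\delta$-admissible tuples.*

*Proof* After rescaling we may assume (2.1). Let $D=\operatorname{dom}f$ and $a\in\operatorname{ri}D$. Choose $\tau>0$ and $M\ge0$ such that all $f_i\le M$ on the ball of radius $\tau$ around $a$ in $\operatorname{aff}D$. We work in a neighborhood of zero on which all $f_i\ge-1$. Put $c=M+1$ and $x^s=(1-s)x+sa$. For $x,u,w$ in this neighborhood and $s,t\in(0,1]$, convexity gives
$$f_i(x^s)\le f_i(x)+cs,\tag{3.3}$$
$$f_i(u^t)\le f_i(w)+ct\qquad\text{if }u,w\in D,\ \|u-w\|\le\tau t.\tag{3.4}$$
For (3.4), note that $u^t=(1-t)w+t\big(a+\frac{1-t}t(u-w)\big)$.

Let $\mathbf x$ be $\delta$-admissible and $0<r=\rho(\mathbf x)\le s\le s_0$, where $\delta$ and $s_0$ are small. Let $u_0$ be given by (2.1), and put $u=u_0^s$ and $\Gamma=-\sum_j\Delta_j(u)$. We claim that, with a constant $A\ge1$ independent of $\mathbf x$ and $s$,
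$$|u-\mathbf x|\le As,\qquad \Delta_i(u)\le As+A\,\frac rs\,\Gamma^+\quad(i=1,\dots,k).\tag{3.5}$$

The first inequality is clear. For the second, consider the tuple with $x_i^s$ in place $i$ and $u$ in all other places. It has diameter at most $Kr$, and by (3.3) it is $\delta_0$-admissible. By (2.1) and (3.3) there is a $w\in D$ with $\|w-u\|\le K^2r$ and
$$f(w)\le f(u)-\Delta_i(u)+cs+K^2r.$$
Applying (3.4) with $t=K^2r/\tau$ and summing over the functions, we obtain
$$\Delta_i(u)\le f(u)-f(u^t)+cs+K^2r+kct.$$
The points $u_0$, $u=u_0^s$ and $u^t=u_0^{s+t(1-s)}$ lie in this order on a segment. Therefore
$$f(u)-f(u^t)\le\frac ts\big(f(u_0)-f(u)\big)^+\le\frac ts\,(Kr+\Gamma^+),$$
and (3.5) follows.

For (a), take $s=kAr/\mu$. If $\Gamma<0$, then $\sum\lambda_i\Delta_i(u)\le kAs$ by (3.5). If $\Gamma\ge0$, then
$$\sum_i\lambda_i\Delta_i(u)=-\mu\Gamma+\sum_i(\lambda_i-\mu)\Delta_i(u)\le-\mu\Gamma+kAs+kA\,\frac rs\,\Gamma=kAs.$$
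Thus $E_\lambda(\mathbf x)\le k^2A^2r/\mu$.

For (b), take $s=\varepsilon\sqrt r$. By lower semicontinuity, $\Gamma\le\varepsilon^2$ if $\delta$ is small enough. Then (3.5) gives $E_*(\mathbf x)\le2A\varepsilon\sqrt r$, and $\varepsilon$ is arbitrary. □

**Example 3.6** Let $\omega$ be a gauge with $\omega(t)=o(\sqrt t)$. Choose $t_j\downarrow0$ with $\omega(t_j^2)\le4^{-j}t_j$. For $\xi\ge0$ put
$$h(\xi)=\sum_{j\ge1}2^{-j}(\xi-t_j)^+,\qquad \varphi(\xi)=\sum_{j\ge1}2^{-j}\min\{\xi/t_j,1\}.$$
The first function is convex and the second concave; primes will denote left derivatives. Define convex lower semicontinuous functions on $\mathbb R^2$ by
$$f_1(x,y)=\sup_{\xi>0}\big\{h(\xi)+h'(\xi)(x-\xi)-\varphi'(\xi)y\big\},\qquad f_2(x,y)=\begin{cases}-\varphi(x),&x\ge0,\ y=0,\\+\infty,&\text{otherwise.}\end{cases}$$
Note that $f_1(x,0)=h(x)\ge0$ for $x\ge0$.

Take points $(x,y)\in\operatorname{dom}f_1$ and $(x',0)\in\operatorname{dom}f_2$ at distance $r>0$, and put $\xi=x'+r$. Since $0\le h'\le1$,
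$$f_1(x,y)\ge h(\xi)-2r-\varphi'(\xi)r,\qquad f_2(x',0)\ge-\varphi(\xi)+\varphi'(\xi)r.$$
Hence $u=(\xi,0)$ satisfies (2.1) with $K=2$.

On the other hand, $\xi h'(\xi)-h(\xi)\ge2^{-j}t_j$ for $\xi>t_j$, and $\varphi'(\xi)\ge2^{-j}/t_j$ for $\xi\le t_j$. It follows that $f_1(0,t_j^2)\le-2^{-j}t_j$. As $f_1\ge0$ on $\operatorname{dom}f$, the tuple $((0,t_j^2),(0,0))$ has
$$E_*\ge2^{-j}t_j\ge2^j\omega(\rho).$$
So the calmness qualification condition fails, and the rate in Theorem 3.5(b) is optimal.

*A remark concerning compositions.* For $f=g\circ\varphi$ with $\varphi$ continuous, the metric qualification condition of [8, (3.17)] reads
$$d((x,\alpha),\operatorname{epi}f)\le\gamma\big[d((x,y),\operatorname{Graph}\varphi)+d((y,\alpha),\operatorname{epi}g)\big].$$
The calmness condition has on the left the distance from $(x,y,\alpha)$ to the set $C'=\{(x,y,\alpha):y=\varphi(x),\ g(y)\le\alpha\}$. Whether the two differ was not decided in [8]. They do, and no analog of Theorem 2.2(b) exists.

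Let $\omega$ be any continuous function on $[0,\infty)$ with $\omega(0)=0$ and $\omega\ge0$. Put $\varphi(x)=(\omega(|x|),x)$ for $x\in\mathbb R$, and let $g$ be the indicator of $\mathbb R\times\{0\}$. Then $f$ is the indicator of $\{0\}$. With maximum norms,
$$|x-y_2|\le2d((x,y),\operatorname{Graph}\varphi),\qquad \max\{|y_2|,-\alpha\}\le d((y,\alpha),\operatorname{epi}g),$$
so the metric condition holds with $\gamma=2$. At the point $(x,\varphi(x),0)$ the expression in brackets equals $|x|$, while the distance to $C'$ is at least $\omega(|x|)$. For compositions, then, the metric condition imposes no rate at all on the calmness estimate.
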